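\documentclass[a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,dsfont,natbib,parskip}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\regret}{\mathsf{regret}}
\newcommand{\reg}{\mathsf{reg}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}

\title{Learning to target an unknown network:\\ the minimax regret at every horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

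\begin{abstract}
We consider adaptive targeting of $d$ individuals over $T$ rounds when each outcome depends linearly on at most $s$ treatments and the interference network is unknown. \citet{wang2026} placed the minimax regret between $\Omega(d\sqrt{sT})$ and $\tilde O(d(sT)^{2/3})$. We show that, up to universal constants and for all $d$, $s$ and $T$, it equals
\[
d\cdot\min\Big\{T,\ \sqrt{dT},\ (sT)^{2/3}\log^{1/3}\big(1+d^{3/4}/\sqrt{sT}\big)\Big\}.
\]
In particular, for $s\le\sqrt d$ and $T\ge d^{3/2}/s$ the optimal regret is $d^{5/4}\sqrt{sT}$. A new elimination algorithm attains this rate, which can be polynomially smaller than those of both explore-then-commit and the network-agnostic linear bandit. When the column support sizes are known and $T\ge d$, we also determine the minimax regret for every profile of sizes. Finally, one algorithm that is not told $s$ is optimal up to a factor $\sqrt{\log(2dT)}$ for all $s\le\sqrt d$.
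\end{abstract}

\section{Introduction}

A platform that hands out discounts must decide who receives one. The value of treating a customer includes the response of everyone that customer influences, and the platform may not know who these people are. It can find out by experimenting, but it pays for each round in which a customer receives the wrong treatment.

Network interference makes this trade-off delicate. Each person may listen to only a few others, while one person may be heard by many. A large total effect can therefore consist of many spillovers that are individually too weak to detect. Summing all outcomes captures these spillovers, along with the noise of the whole population. Keeping only the detected links removes most of the noise but misses the weak spillovers.

In this paper we find the best compromise in the linear model of \citet{wang2026}. They settled the case of a known network up to logarithmic factors. For an unknown network they left a polynomial gap, and asked whether their rate $d(sT)^{2/3}$ is optimal.

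\subsection{Our contributions}

The mean reward of individual $i$ under treatments $a\in\{\pm1\}^d$ is $\sum_jX^*_{ij}a_j$. Each row of $X^*$ has at most $s$ nonzero entries, and column $j$ has $\rho_j$ of them. Define
\[
\psi=(sT)^{2/3}\log^{1/3}\Big(1+\frac{d^{3/4}}{\sqrt{sT}}\Big),
\qquad \Psi=\min\{T,\sqrt{dT},\psi\}.
\]

\begin{itemize}
\item[(1)] {\em No support information.} The minimax regret is of order $d\Psi$ for all $d,s,T$, with no logarithmic gap (Theorem~\ref{thm:main}). The rate $d(sT)^{2/3}$ stops being optimal once $sT$ exceeds $d^{3/2}$. For $s\le\sqrt d$ it is then replaced by $d^{5/4}\sqrt{sT}$.

\item[(2)] {\em Known column support sizes.} For $T\ge d$ and every feasible profile $\rho$, the minimax regret is of order $\min\{dT,\sum_j\rho_j\sqrt{T\log(1+d/\rho_j^2)}\}$ (Theorems~\ref{thm:LBrho} and~\ref{thm:UBrho}). This closes the $\sqrt{\rho_j}$ gap in \citet{wang2026}.

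\item[(3)] {\em Unknown sparsity level.} A data-driven rule for ending exploration is within a factor $O(\sqrt{\log(2dT)})$ of the minimax regret, simultaneously for all $s\le\sqrt d$ (Theorem~\ref{thm:adapt}).
\end{itemize}

All our algorithms run in polynomial time. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|c}
\toprule
Information & Earlier lower bound & Earlier upper bound & This paper\\
\midrule
Column sizes ($T\ge d$) & $\Omega(\sqrt T\sum_j\sqrt{\rho_j})$ & $\tilde O(\sqrt T\sum_j\rho_j)$ &
$\Theta\big(dT\wedge\sum_j\rho_j\sqrt{T\log(1+d/\rho_j^2)}\big)$\\[1ex]
Sparsity level & $\Omega(d\sqrt{sT})$ & $\tilde O(d(sT)^{2/3})$ & $\Theta(d\Psi)$\\[1ex]
None ($s\le\sqrt d$) & $\Omega(d\sqrt{sT})$ & --- & $\tilde\Theta(d\Psi)$\\
\bottomrule
\end{tabular}
\caption{Minimax regret. The earlier bounds are from \citet{wang2026}, who assume $s\le T$.}
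\label{tab}
\end{table}

\paragraph{Prior work on online learning under network interference.}
The closest work is \citet{wang2026}. We take from it the model, the reduction to the signs of the column sums, and the scheme of eliminating columns in doubling batches using thresholded estimates. \citet{agarwal2024} allow arbitrary reward functions on each neighborhood and obtain $T^{2/3}$ regret, exponential in $s$, for an unknown network. \citet{gleich2026} bound the Bayesian regret of Thompson sampling under unknown additive spillovers. Their bound uses the linearity of the total reward and does not depend on sparsity.

\subsection{Notations}
Let $[k]=\{1,\dots,k\}$, $x\wedge y=\min\{x,y\}$ and $\sign(0)=1$. The indicator vector of a set $R$ is $\one_R$. For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_F$ are the entrywise $\ell_1$ and $\ell_2$ norms. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Sums over $n$ run over powers of two.

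\section{Problem formulation}

In round $t\in[T]$, a possibly randomized policy $\pi$ chooses $a_t\in\{\pm1\}^d$ from the past data and observes
\[
Y_t=X^*a_t+\epsilon_t\in\mathbb R^d .
\]
The noise variables $\epsilon_{t,i}$ are independent and satisfy $\EE e^{u\epsilon_{t,i}}\le e^{u^2/2}$ for all $u$. The policy knows $d$ and $T$. We use the two assumptions of \citet{wang2026}, allowing any $s\in[d]$.

\begin{assumption}[Boundedness]\label{as:b}
Every row satisfies $\max_a|X^*_{i\cdot}a|=\|X^*_{i\cdot}\|_1\le1$.
\end{assumption}
\begin{assumption}[Row sparsity]\label{as:s}
Every row has at most $s$ nonzero entries.
\end{assumption}

Let $\theta_j=\sum_iX^*_{ij}$, so that $\|\theta\|_1\le d$. The regret splits over columns:
\[
\regret_{X^*}(\pi)=\sum_{t=1}^T\big(\|\theta\|_1-\theta^\top a_t\big)=\sum_{j=1}^d\reg_j,
\qquad
\reg_j=2|\theta_j|\cdot\#\{t:a_{t,j}\ne\sign(\theta_j)\}.
\]
It never exceeds $2dT$. Let $\MM(d,s)$ be the class of matrices satisfying both assumptions, and let $\MM(d,s,\rho)$ be the subclass whose column support sizes are exactly $\rho=(\rho_1,\dots,\rho_d)$. The minimax regret under standard Gaussian noise is
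\[
\cR(d,s,T)=\inf_\pi\sup_{X\in\MM(d,s)}\EE[\regret_X(\pi)] .
\]
Our lower bounds use standard Gaussian noise. Our upper bounds hold for every noise law allowed above.

\subsection{Additional related work}

\paragraph{Estimating the sum of a sparse vector.}
\citet{collier2017} show that the sum of a $\rho$-sparse Gaussian mean in $\mathbb R^d$ has minimax squared error of order $\rho^2\log(1+d/\rho^2)$. Our result for known column sizes is the bandit counterpart of theirs. Both of our lower bounds use their $\chi^2$ estimate, which builds on \citet{baraud2002} and \citet{cai2004}. \citet{collier2018} treat unknown $\rho$.

\paragraph{Sparse bandits.}
\citet{hao2020} show that informative but costly actions can force $T^{2/3}$ regret in sparse linear bandits with scalar feedback. The same tension drives Theorem~\ref{thm:LB}. \citet{hsieh2022} study finitely many arms, each of which shifts a few observed components of the reward.

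\paragraph{Algorithmic tools.}
We screen and estimate on separate samples, as in \citet{wasserman2009}, and we hash columns with random signs, as in CountSketch \citep{charikar2002}. Our stopping boundary has the form used by \citet{vogel1960}. Requiring agreement across thresholds is in the spirit of \citet{lepski1991}. Estimating the residual squared error on fresh data is used by \citet{nickl2013} for confidence sets and by \citet{foster2019} for bandit model selection.

\section{Baselines: explore-then-commit and aggregation}

Two methods are available without support information. The explore-then-commit algorithm NETC has regret $\tilde O(d(sT)^{2/3})$ \citep[Theorem~5]{wang2026}. Alternatively, one can run a linear bandit on the total reward $\one^\top Y_t$, which costs $\Omega(d^{3/2}\sqrt T\wedge dT)$ \citep[Corollary~1]{wang2026}. Our main theorem shows how far these are from the optimum.

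\begin{theorem}[Minimax regret]\label{thm:main}
For all integers $1\le s\le d$ and $T\ge1$,
\[
\cR(d,s,T)\asymp d\cdot\min\bigg\{T,\ \sqrt{dT},\ (sT)^{2/3}\log^{1/3}\Big(1+\frac{d^{3/4}}{\sqrt{sT}}\Big)\bigg\}.
\]
\end{theorem}

Theorem~\ref{thm:main} is the combination of Theorem~\ref{thm:LB} and Corollary~\ref{cor:UB} below. For $s\ge\sqrt d$ the rate is $dT\wedge d^{3/2}\sqrt T$, so sparsity gives no worst-case gain. For $s\le\sqrt d$ there are three regimes:
\[
\cR(d,s,T)=
\begin{cases}
\Theta(dT), & T\le s^2,\\
\tilde\Theta\big(d(sT)^{2/3}\big), & s^2\le T\le d^{3/2}/s,\\
\Theta\big(d^{5/4}\sqrt{sT}\big), & T\ge d^{3/2}/s .
\end{cases}
\]
When $T\ge d^3/s^4$, the better of the two baseline rates exceeds the optimum by a factor of order $(d/s^2)^{1/4}$.

The following heuristic explains the exponent $5/4$. Allow each column a regret budget $B\ge d$ for exploration. After $n$ rounds, the total reward determines $\theta_j$ to within $\sqrt{d/n}$. It therefore finds the sign within budget whenever $|\theta_j|\gtrsim d/B$. Every other column is cheap enough to explore for $B^2/d$ rounds, after which its entries are known to within $\sqrt d/B$. Ignoring the undetected entries, of which there are at most $ds$, costs $T\cdot ds\cdot\sqrt d/B$. Equating this with $dB$ gives $B=d^{1/4}\sqrt{sT}$.

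\section{Our proposal: giving each column a regret budget}

\subsection{Regret lower bounds}

\begin{theorem}\label{thm:LB}
For all $1\le s\le d$ and $T\ge1$, we have $\cR(d,s,T)\gtrsim d\Psi$.
\end{theorem}

The proof is in Appendix~\ref{app:LB}. In the hard instance, many individuals appear harmful to treat, but some of them have weak positive spillovers that reverse the sign. With $\pm1$ actions, a spillover shifts the outcomes even when its source is not being explored. We conceal this shift by moving each spillover out of a reference column, so that it is visible only in costly rounds.

For a profile $\rho$, define
\[
\ell_j=\log(1+d/\rho_j^2),\qquad B_j=\rho_j\sqrt{T\ell_j},
\]
with $B_j=0$ when $\rho_j=0$.

\begin{theorem}\label{thm:LBrho}
Suppose that $\MM(d,s,\rho)$ is nonempty and $T\ge\log(1+d)$. Every policy $\pi$, even one that knows $s$ and $\rho$, satisfies
\[
\sup_{X\in\MM(d,s,\rho)}\EE[\regret_X(\pi)]\ge\frac1{260}\min\Big\{dT,\sum_{j=1}^dB_j\Big\}.
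\]
\end{theorem}

The proof is in Appendix~\ref{app:LBrho}.

\subsection{The exploration design}\label{sec:design}

Each algorithm keeps a set $U$ of undetermined columns. To {\em commit} $j$ to a sign is to remove $j$ from $U$ and play that sign in all later rounds. Batches are indexed by a power of two $n\ge2$ and consist of blocks of $n$ rounds. A batch cut short by the horizon makes no decision.

\paragraph{Screening block.}
Play independent uniform signs on $U$. For $j\in U$, set $\tilde X_{ij}=\frac1n\sum_ta_{t,j}Y_{t,i}$, summing over the block.

\paragraph{Summation block.}
Fix a {\em protected} set $\cP\subseteq[d]$ with $|\cP|<n/2$. Unless stated otherwise, $\cP=[d]$ if $n>2d$ and $\cP=\varnothing$ if $n\le2d$. Give the protected columns distinct labels $b(j)\in\{1,\dots,n/2-1\}$. Give the other columns of $U$ independent uniform labels in $\{n/2,\dots,n-1\}$.

Let $H$ be the $n\times n$ Sylvester--Hadamard matrix, with columns numbered from $0$ and column $0$ constant. Draw independent uniform signs $\eta_j$. In the $t$-th round of the block, play $a_{t,j}=\eta_jH_{t,b(j)}$ for $j\in U$. Set $\hat X_{ij}=\frac1n\sum_ta_{t,j}Y_{t,i}$, summing over this block.

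The first block selects the rows and the second supplies their values. For a threshold $\tau\ge0$, our estimator is
\[
\hat\theta_j(\tau)=\sum_{i=1}^d\hat X_{ij}\,\ind\{|\tilde X_{ij}|\ge\tau\}.
\]
The choice $\tau=0$ corresponds to using the total reward.

\subsection{Algorithm with partial support knowledge}

When $\rho_j$ is known, one threshold per column and batch suffices.

\begin{algorithm}[h]
\caption{Budgeted elimination with column support sizes}\label{alg:rho}
\DontPrintSemicolon
\KwIn{Horizon $T$, sizes $\rho_1,\dots,\rho_d\in\{0,\dots,d\}$.}
Set $U=\{j:\rho_j>0\}$ and $\cP=\{j:\rho_j>\sqrt d\}$. Play $+1$ outside $U$.\;
Let $n_1$ be the smallest power of two with $n_1\ge2|\cP|+2$.\;
\For{$n=n_1,2n_1,4n_1,\dots$}{
Run a screening block and a summation block with protected set $\cP$.\;
\For{$j\in U$ such that $j\in\cP$ or $n\ge\sqrt T$}{
Set $\tau=0$ if $j\in\cP$, and $\tau=2\sqrt{T\ell_j}/n$ otherwise.\;
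If $|\hat\theta_j(\tau)|\ge3B_j/n$, commit $j$ to $\sign(\hat\theta_j(\tau))$.\;}}
\end{algorithm}

\begin{theorem}\label{thm:UBrho}
Suppose that Assumption~\ref{as:b} holds and that column $j$ has at most $\rho_j$ nonzero entries for each $j$. If $T\ge d\wedge\max_j\rho_j^2$, then Algorithm~\ref{alg:rho} has expected regret $\lesssim\sum_jB_j$.
\end{theorem}

The proof is in Appendix~\ref{app:UBrho}. Together with the trivial bound $2dT$, this matches Theorem~\ref{thm:LBrho} whenever $T\ge d$.

\subsection{Algorithm without support information}

Without $\rho_j$ we do not know which threshold to trust. A low threshold is noisy, and a high one may miss weak spillovers. Algorithm~\ref{alg:main} commits only when all thresholds in a window agree. A wrong commitment then requires an error at the threshold best suited to the true column. This avoids a union bound over thresholds and the logarithm it would cost. The rule is checked by sorting the values $|\tilde X_{ij}|$ and forming partial sums.

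\begin{algorithm}[h]
\caption{Budgeted elimination by threshold agreement}\label{alg:main}
\DontPrintSemicolon
\KwIn{Horizon $T$, budget $B$.}
Set $U=[d]$ and $\phi=2\sqrt{\log(1+d/B)/B}$.\;
Let $n_1$ be the smallest power of two with $n_1>B$.\;
\For{$n=n_1,2n_1,4n_1,\dots$}{
Run a screening block and a summation block.\;
Let $I_n=[\phi,T\phi/n]$, and add the point $0$ to $I_n$ if $2dn\le B^2$.\;
\For{$j\in U$ and $\sigma\in\{\pm1\}$}{
If $\sigma\hat\theta_j(\tau)\ge B/n$ for all $\tau\in I_n$, commit $j$ to $\sigma$.\;}}
\end{algorithm}

\begin{theorem}\label{thm:UB}
Suppose that Assumption~\ref{as:b} holds and $1\le B\le T\wedge\sqrt{dT}$. Under Algorithm~\ref{alg:main}, every column $j$ satisfies
\[
\EE[\reg_j]\lesssim B\,(1+|\theta_j|)+T\rho_j\sqrt{\frac{\log(1+d/B)}{B}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:UB}. To balance the two terms, let $B^*$ be the unique positive solution of
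\begin{equation}\label{eq:Bstar}
B^3=(sT)^2\log(1+d/B).
\end{equation}
Lemma~\ref{lem:rate} shows that $\psi\le B^*\le2\psi$.

\begin{corollary}\label{cor:UB}
For all $d,s,T$, some policy has expected regret $\lesssim d\Psi$ on all of $\MM(d,s)$.
\end{corollary}
\begin{proof}
Consider the smallest of $T$, $\sqrt{dT}$ and $B^*$. If it is $T$, any policy will do. If it is $\sqrt{dT}$, then $T\ge d$, and Theorem~\ref{thm:UBrho} with every $\rho_j$ set to $d$ gives $O(d\sqrt{dT})$. Otherwise, run Algorithm~\ref{alg:main} with $B=\max\{1,B^*\}$. We have $B\lesssim B^*$ because $B^*\ge(\log2)^{1/3}$, and $sT\phi\le2B^*$ by \eqref{eq:Bstar}. Summing Theorem~\ref{thm:UB} with $\|\theta\|_1\le d$ and $\sum_j\rho_j\le ds$ gives $O(dB^*)$.
\end{proof}

\subsection{Algorithm without knowledge of the sparsity level}

The sparsity level cannot be estimated, since entries may be arbitrarily small. We can, however, estimate the squared Frobenius error of a fitted matrix, and this is enough to decide when to stop. Set
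\[
L=\log(4d^2T^2),\quad \tau_n=2\sqrt{L/n},\quad \beta_n=n\wedge\sqrt{dnL},\quad
s_n=\frac{\beta_n}{T\tau_n},\quad f_n=ds_n\tau_n^2 .
\]
Here $\beta_n$ is the order of the average cost per column of batch $n$, and $s_n$ is the sparsity level for which batch $n$ is the right time to stop.

\begin{algorithm}[h]
\caption{Elimination with a residual stopping test}\label{alg:adapt}
\DontPrintSemicolon
\KwIn{Horizon $T$.}
Set $U=[d]$.\;
\For{$n=2,4,8,\dots$}{
Run a screening block. Set $\check X_{ij}=\tilde X_{ij}\ind\{|\tilde X_{ij}|\ge\tau_n\}$ for $j\in U$.\;
Run a summation block (copy $r=1$), then replay its actions (copy $r=2$).\;
For each row $i$ and label $b$ in use, compute from copy $r$
$Z^{(r)}_{ib}=\frac1n\sum_tH_{t,b}\big(Y_{t,i}-\sum_{j\in U}\check X_{ij}a_{t,j}\big)$.\;
Set $\hat F=\sum_{i,b}Z^{(1)}_{ib}Z^{(2)}_{ib}$.\;
If $s_n\ge1$ and $\hat F\le f_n$, commit every $j\in U$ to $\sign(\sum_i\check X_{ij})$ and leave the loop.\;
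If $n>2d$, commit every $j\in U$ with $|\hat\theta_j(0)|>\sqrt d\,\tau_n$ to $\sign(\hat\theta_j(0))$.\;}
\end{algorithm}

\begin{theorem}\label{thm:adapt}
For every $s\in[d]$ and $X^*\in\MM(d,s)$, Algorithm~\ref{alg:adapt} has expected regret
\[
\lesssim d\cdot\min\big\{T,\ (sT)^{2/3}L^{1/3},\ d^{1/4}\sqrt{sTL}\big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:adapt}. By Theorem~\ref{thm:LB}, this bound is optimal up to a factor $O(\sqrt L)$ for all $s\le\sqrt d$, and up to a constant when $sT\le d$.

\section{Conclusion}

We have determined the minimax regret of targeting under unknown sparse linear interference. At long horizons and for $s\le\sqrt d$, not knowing the network multiplies the known-network rate $d\sqrt{sT}$ by $d^{1/4}$.

\paragraph{Limitations.}
Our results are theoretical and concern expected regret. We have not optimized the constants. Theorem~\ref{thm:adapt} can lose a factor $\sqrt L$, and we do not claim that it is near-optimal for all $s>\sqrt d$. For known column sizes, we do not match the lower bound at every horizon $T<d$.

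\paragraph{Future directions.}
Besides removing these restrictions, it would be useful to allow a cap on the number of treated individuals. The regret then no longer splits over columns.

\appendix

\section{Proof of main theorems}

We use five lemmas, all proved in Appendix~\ref{app:lemmas}. The first two serve the lower bounds.

\begin{lemma}\label{lem:rate}
We have $\psi\le B^*\le2\psi$. If $s\ge\sqrt d$, then $\Psi\asymp T\wedge\sqrt{dT}$.
\end{lemma}

\begin{lemma}\label{lem:hide}
Let $R$ be a uniform $k$-subset of a set of $p$ rows. Let $\mu>0$ and an integer $M\ge0$ satisfy $k^2(e^{M\mu^2}-1)\le p/8$.
\begin{itemize}
\item[(a)] Given $R$, let $V_1,\dots,V_M$ be i.i.d.\ $\mathcal N(\mu\one_R,I)$. Their marginal joint law is within total variation distance $1/4$ of $\mathcal N(0,I)^{\otimes M}$.
\item[(b)] Let $M=T$. Suppose that, given the other columns, column $j$ of a random matrix is $\sigma\mu\one_R$, where $\sigma$ is an independent uniform sign. Then every policy has $\EE[\reg_j]\ge Tk\mu/2$.
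\end{itemize}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:LB}}\label{app:LB}

A single nonzero entry $\pm(10T)^{-1/2}$ gives $\cR\gtrsim\sqrt T$, by Lemma~\ref{lem:hide}(b) with $k=p=1$. This covers $d<256$, so let $d\ge256$. Since $\MM(d,s)$ grows with $s$, Lemma~\ref{lem:rate} lets us assume $s\le\lceil\sqrt d\,\rceil$. Fix a policy, and let $\cR_\pi$ be its largest expected regret on $\MM(d,s)$.

\paragraph{Parameters.}
Let $B=\min\{T,\sqrt{dT},B^*\}\ge\Psi$ and $m=\lfloor d/3\rfloor\ge d/4$. Set
\[
\ell=\log(1+d/B),\quad \alpha=1\wedge\frac dB,\quad N=\frac B\alpha,\quad
k=\Big\lceil\frac{sT}N\Big\rceil,\quad \delta=\frac B{32sT},\quad \Delta=\frac{k\delta}2 .
\]
Since $N=\max\{B,B^2/d\}\le T$, we have $k\ge s$ and $\alpha/32\le k\delta\le\alpha/16$. Also $s\delta\le1/32$.

We claim that $k\le2\sqrt d$, and hence $k\le m/2$. If $B$ equals $T$ or $\sqrt{dT}$, then $N=T$ and $k=s$. Otherwise $B=B^*$. Then \eqref{eq:Bstar} and $\ell\ge\alpha\log2$ give $sT/N=\alpha\sqrt{B/\ell}\le\sqrt{d/\log2}$, and the claim follows.

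From $B\le B^*$ we get $B^3\le(sT)^2\ell$, so $2N\delta^2\le\ell/(512\alpha)$. Using $e^x-1\le xe^x$,
\begin{equation}\label{eq:undetect}
k^2(e^{2N\delta^2}-1)\le\frac{B\wedge d}{128}\,e^{\ell/(512\alpha)}\le\frac d{64}.
\end{equation}
The last step uses $Be^{\ell}\le2d$ when $B\le d$, and $\ell\le\alpha$ when $B>d$.

\paragraph{The random instance.}
Call columns $1,\dots,m$ candidates, and let $o=m+1$ be the reference column. We use three disjoint groups of $m$ rows. All unspecified entries are zero.
\begin{itemize}
\item Each row of the first group has entry $-1$ in column $o$.
\item The $j$-th row of the second group has entry $-\Delta$ in column $j$.
\item Each row of the third group owns $s$ tokens, one in each of $s$ layers. A token adds $\delta$ to one entry of its row. Initially all tokens are in column $o$.
\end{itemize}
Wherever the tokens are placed, the matrix belongs to $\MM(d,s)$ and $\theta_o\le-m+ms\delta\le-m\Delta$.

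Let $q=\lfloor m/(2k)\rfloor$ and $Q=sq$, so that $sm/(4k)\le Q\le m/2$. Independently in each layer, draw $q$ disjoint $k$-subsets of the third group uniformly at random. Call all these sets $R_1,\dots,R_Q$. Independently, draw distinct candidates $J_1,\dots,J_Q$ uniformly at random. For each $h$, move the tokens of the rows in $R_h$, in the layer of $R_h$, to column $J_h$.

Let $X$ be the resulting matrix, and let $X^{-h}$ be the same matrix with move $h$ undone. In either matrix, a candidate has column sum $\Delta$ if it holds tokens and $-\Delta$ otherwise. Define
\[
N_j=\#\{t:a_{t,j}\ne a_{t,o}\}.
\]

\paragraph{A typical candidate is rarely explored.}
Fix $h$ and condition on all other moves. This fixes $X^{-h}$. The index $J_h$ is then uniform on the set $\mathcal C$ of candidates without tokens, and $|\mathcal C|\ge m/2$.

Under $X^{-h}$, a round with $a_{t,o}=1$ costs at least $2m\Delta$. A round with $a_{t,o}=-1$ costs at least $2\Delta$ for each $j\in\mathcal C$ with $a_{t,j}=1$. So the regret is at least $2\Delta\sum_{j\in\mathcal C}N_j$. Suppose that $\cR_\pi\le m\Delta N/8$. Markov's inequality gives
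\begin{equation}\label{eq:null}
\frac1{|\mathcal C|}\sum_{j\in\mathcal C}\PP_{X^{-h}}(N_j>N/2)\le\frac{2\cR_\pi}{m\Delta N}\le\frac14 .
\end{equation}

\paragraph{Change of measure.}
Condition also on $J_h=j$. The set $R_h$ is a uniform $k$-subset of a set of at least $m/2\ge d/8$ rows, and
\[
Xa_t-X^{-h}a_t=\delta(a_{t,j}-a_{t,o})\one_{R_h}.
\]
We can therefore simulate both environments as follows. If $a_{t,j}=a_{t,o}$, return $X^{-h}a_t$ plus fresh noise. In the $r$-th round with $a_{t,j}\ne a_{t,o}$, return $X^{-h}a_t+a_{t,j}V_r$. Taking the $V_r$ i.i.d.\ $\mathcal N(0,I)$ gives $X^{-h}$, and taking them i.i.d.\ $\mathcal N(2\delta\one_{R_h},I)$ gives $X$.

The event $\{N_j\le N/2\}$ is determined by $V_1,\dots,V_{\lfloor N/2\rfloor}$ and by randomness common to the two environments. By \eqref{eq:undetect}, Lemma~\ref{lem:hide}(a) applies with $M=\lfloor N/2\rfloor$ and $\mu=2\delta$. So the probability of this event, averaged over $R_h$, changes by at most $1/4$. With \eqref{eq:null}, we obtain $\PP(N_{J_h}\le N/2)\ge1/2$ under the random matrix $X$, for every $h$.

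\paragraph{Regret under $X$.}
A round with $a_{t,o}=1$ costs at least $2m\Delta\ge2Q\Delta$. A round with $a_{t,o}=-1$ costs at least $2\Delta$ for each $h$ with $a_{t,J_h}=-1$. So the regret is at least $2\Delta\sum_h(T-N_{J_h})$, whose expectation is at least $\Delta QT/2$.

We have shown that $\cR_\pi\ge\min\{m\Delta N/8,\ \Delta QT/2\}$. Both terms are at least $mB/512\ge d\Psi/2048$. \qed

\subsection{Proof of Theorem~\ref{thm:LBrho}}\label{app:LBrho}

Let $A=\sum_jB_j$. For $\rho_j>0$, set
\[
\gamma=\Big(6+\frac{4A}{dT}\Big)^{-1},\qquad \mu_j=\gamma\sqrt{\ell_j/T}=\frac{\gamma B_j}{T\rho_j}.
\]
Then $\mu_j\le\gamma$, and Bernoulli's inequality gives $\rho_j^2(e^{T\mu_j^2}-1)\le\gamma^2d\le d/36$.

We will choose a set $\mathcal J$ of columns with $\sum_{j\in\mathcal J}B_j\ge A/13$. Column $j\in\mathcal J$ will be $\sigma_j\mu_j\one_{R_j}$, with independent uniform signs $\sigma_j$, and the other columns will be zero. We need three properties:
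\begin{itemize}
\item[(i)] given the other columns, $R_j$ is a uniform $\rho_j$-subset of a set of at least $d/4$ rows;
\item[(ii)] every row has $\ell_1$ norm at most $1$;
\item[(iii)] the support extends to one with column sizes exactly $\rho$ and row sizes at most $s$.
\end{itemize}
By (ii) and (iii), the matrix lies in the closure of $\MM(d,s,\rho)$. Under Gaussian noise the expected regret of a fixed policy is continuous in the matrix, so passing to the closure does not change the supremum. By (i) and Lemma~\ref{lem:hide}(b), the supremum is then at least
\[
\sum_{j\in\mathcal J}\frac{\gamma B_j}2\ge\frac{\gamma A}{26}\ge\frac{A\wedge dT}{260}.
\]
To construct $\mathcal J$, call $j$ large if $\rho_j>d/4$ and small if $1\le\rho_j\le d/4$.

\paragraph{Case 1: the large columns contribute at least $A/13$ to $A$.}
Let $\mathcal J$ consist of the large columns, with supports $R_j$ taken from any fixed member of $\MM(d,s,\rho)$. Then (iii) holds, and (i) holds with $R_j$ itself as the ambient set. Each row norm is at most $\sum_{j\in\mathcal J}\mu_j\le4\gamma A/(dT)\le1$.

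\paragraph{Case 2: the small columns contribute at least $12A/13$.}
Let $\Lambda\le ds$ be the total size of the small columns. List them by increasing $\rho_j$. Cut the list into consecutive groups, closing a group as soon as its total size exceeds $d/4$. Each group has total size at most $d/2$, so the number $G$ of groups satisfies $2\Lambda/d\le G\le4\Lambda/d+1$.

Let $r=\max\{1,\lfloor3\Lambda/(4d)\rfloor\}$. Then $r\le s$ and $r\le G\le12r$. Let $\mathcal J$ be the union of the $r$ groups with the largest sums of $B_j$, so that $\sum_{j\in\mathcal J}B_j\ge A/13$. Independently for each of these groups, give its columns disjoint supports uniformly at random. This gives (i).

A row meets at most one column from each group, and $\mu_j$ is nonincreasing along the list. In any group after the first, the largest $\mu_j$ is therefore at most the $\rho$-weighted average over the preceding group. That average is at most $(4/d)\sum\rho_j\mu_j$, summed over the preceding group. So each row norm is at most $\gamma+4\gamma A/(dT)\le1$, which is (ii).

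For (iii), let $c_i\in[s-r,s]$ be the number of further nonzero entries that row $i$ may receive. We use the flow criterion of \citet{gale1957}: a $0$--$1$ matrix with prescribed column sums and row sums at most $c_i$ exists if and only if, for every $t$, any $t$ of the column sums add up to at most $\sum_i(c_i\wedge t)$. We check this for the columns outside $\mathcal J$.

For $t\le s-r$ the bound is $dt$, so it holds. For $t\ge s$ it follows from $\sum_j\rho_j\le ds$. If $s-r<t<s$, then $r\ge2$, and so $r\le3\Lambda/(4d)$. Suppose that $u$ of the $t$ columns are small. The total size of the $t$ columns is at most $ds-3ud/4$, and also at most $ds-\Lambda+ud/4$. Averaging these bounds with weights $1/4$ and $3/4$ gives
\[
ds-3\Lambda/4\le d(s-r)\le\sum_i(c_i\wedge t).
\]
This proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:UBrho}}\label{app:UBrho}

The next three lemmas are used for the upper bounds.

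\begin{lemma}\label{lem:batch}
Suppose that Assumption~\ref{as:b} holds. Condition on the history before batch $n$, and let column $j\in U$ have at most $\rho$ nonzero entries. Put $\nu(\tau)=\rho+2de^{-n\tau^2/4}$. For all $x>0$ and $\tau_0\ge0$:
\begin{itemize}
\item[(a)] $\PP(|\tilde X_{ij}-X^*_{ij}|\ge x)\le2e^{-nx^2/4}$ for every $i$;
\item[(b)] $\displaystyle\PP\big(\exists\,\tau\ge\tau_0:\ |\hat\theta_j(\tau)-\theta_j|\ge\rho\tau+x\big)\le\frac{18}n\Big(\frac{\rho^2+\nu(\tau_0)}{x^2}+\frac{\nu(\tau_0)}x\Big)$;
\item[(c)] if $j$ is protected, then $\hat\theta_j(0)-\theta_j$ is centered and sub-Gaussian with variance proxy $d/n$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:account}
Let the batches $n=n_1,2n_1,\dots$ last $2n$ rounds each. Suppose that in each completed batch, given any history with $j\in U$, column $j$ is committed to the wrong sign with probability at most $p_n$. Suppose also that it is committed with conditional probability at least $3/4$ when $n\ge n^\circ$. Then
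\[
\EE[\reg_j]\le24|\theta_j|\max\{n_1,n^\circ\}+2T|\theta_j|\sum_np_n .
\]
\end{lemma}

\begin{lemma}\label{lem:sums}
Let $z,\vartheta,B>0$.
\begin{itemize}
\item[(a)] $\sum_{m\in\mathbb Z}2^mz\,e^{-2^mz}\le2$.
\item[(b)] With $x_n=\vartheta/2+B/n$, we have $\sum_n\vartheta/(nx_n^2)\le8/B$.
\item[(c)] Let $\phi$ be as in Algorithm~\ref{alg:main}, and let $g(x)=(dx/B^2)\,e^{-x\phi^2/4}$. Then $\sum_{m\ge0}g(2^mx)\le6$ for every real $x\ge B$.
\end{itemize}
\end{lemma}

Fix $j$ with $\vartheta=|\theta_j|>0$. In a batch where $j$ is tested, write $\hat\theta$ for the estimate used. We first show that, for all $x>0$,
\begin{equation}\label{eq:devrho}
\PP\big(|\hat\theta-\theta_j|\ge2B_j/n+x\big)\lesssim\frac{B_j^2}{Tnx^2}+\frac{u_n}{nx},
\qquad\text{where } u_n\lesssim B_j,\quad \sum_n\frac{Tu_n}n\lesssim B_j .
\end{equation}
The sum is over the batches in which $j$ can be tested.

If $j\in\cP$, then $B_j^2\ge dT\log2$, so Lemma~\ref{lem:batch}(c) gives \eqref{eq:devrho} with $u_n=0$. If $j\notin\cP$, then $\ell_j\ge\log2$, $\rho_j\le\sqrt T$ and $\rho_j\tau=2B_j/n$. Since $de^{-\ell_j}\le\rho_j^2$ and $n\le T$,
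\[
u_n:=\nu(\tau)=\rho_j+2de^{-\ell_jT/n}\le\rho_j+4\rho_j^2\,2^{-T/n}.
\]
Thus $u_n\lesssim\rho_j^2\lesssim(B_j^2/T)\wedge B_j$. Lemma~\ref{lem:sums}(a) gives $\sum_{\sqrt T\le n\le T}Tu_n/n\lesssim\rho_j\sqrt T+\rho_j^2\lesssim B_j$. Now \eqref{eq:devrho} follows from Lemma~\ref{lem:batch}(b).

Suppose that $n\vartheta\ge KB_j$, where $K\ge10$. If $j$ is tested and not committed, the event in \eqref{eq:devrho} occurs with $x=\vartheta/2$. This has probability $O(1/K)$, which is at most $1/4$ for a large universal $K$. We may therefore take $n^\circ=KB_j/\vartheta$ if $j\in\cP$, and $n^\circ=\max\{KB_j/\vartheta,\sqrt T\}$ otherwise. Since $\vartheta\le\rho_j$, we have $\vartheta n^\circ\lesssim B_j$ in both cases.

A wrong commitment implies the event in \eqref{eq:devrho} with $x=\vartheta/2+B_j/n$. So Lemma~\ref{lem:sums}(b) gives $T\vartheta\sum_np_n\lesssim B_j$. By Lemma~\ref{lem:account}, $\EE[\reg_j]\lesssim B_j+n_1|\theta_j|$.

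It remains to bound $n_1\|\theta\|_1$. If $\cP=\varnothing$, it is at most $2\sum_j\rho_j\lesssim\sum_jB_j$. Otherwise $T\ge d$, and it is $\lesssim|\cP|d\le|\cP|\sqrt{dT}\lesssim\sum_jB_j$. \qed

\subsection{Proof of Theorem~\ref{thm:UB}}\label{app:UB}

Fix $j$ with $\vartheta=|\theta_j|>0$, and write $\rho=\rho_j\ge1$. Since $\log(1+u)\ge(1\wedge u)\log2$ and $1\le B\le T\wedge\sqrt{dT}$,
\begin{equation}\label{eq:phi}
\phi^2\ge2\min\{1/B,\ d/B^2\},\qquad T\phi^2\ge1,\qquad \phi\ge1/B .
\end{equation}
Every completed batch has $B<n\le T$. Call it {\em early} if $2dn\le B^2$ and {\em late} otherwise. In an early batch we have $2d<B<n$, so all columns are protected and $\phi\ge\sqrt d/B$. In a late batch, \eqref{eq:phi} gives $n\ge\phi^{-2}$.

\paragraph{Time to commit.}
Suppose that $n\ge n^\circ:=K(B+T\rho\phi)/\vartheta$, where $K\ge4$. Then $B/n\le\vartheta/4$, and $\rho\tau\le\vartheta/4$ for all $\tau\in I_n$. So $j$ is committed provided that $|\hat\theta_j(\tau)-\theta_j|<\rho\tau+\vartheta/4$ for all $\tau\in I_n$.

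Lemma~\ref{lem:sums}(c) gives $\nu(\phi)\le\rho+12B^2/n$. By Lemma~\ref{lem:batch}(b), the condition fails for some $\tau\ge\phi$ with probability
\[
\lesssim\frac{n\rho^2+B^2}{(n\vartheta)^2}+\frac{\rho+B}{n\vartheta}\lesssim\frac1K ,
\]
where we used $1\le n\le T\le(T\phi)^2$. In an early batch, Lemma~\ref{lem:batch}(c) shows that it fails at $\tau=0$ with probability at most $16dn/(n\vartheta)^2\le8/K^2$. For a large universal $K$, column $j$ is thus committed with probability at least $3/4$.

\paragraph{Wrong commitments.}
If $\vartheta\le2\rho\phi$, then $\reg_j\le4T\rho\phi$ and we are done. Otherwise let
\[
\kappa=\frac{\vartheta}{2\rho\phi}>1,\qquad \lambda_n=\phi\cdot\Big(\kappa\wedge\frac Tn\Big)\in I_n,\qquad x_n=\frac\vartheta2+\frac Bn .
\]
A wrong commitment in batch $n$ requires $|\hat\theta_j(\tau)-\theta_j|\ge\vartheta+B/n$ for every $\tau\in I_n$. We bound its probability using a single value of $\tau$.

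If the batch is early and $\rho>\sqrt d$, use $\tau=0$. Lemma~\ref{lem:batch}(c) allows $p_n=d/(nx_n^2)$. By Lemma~\ref{lem:sums}(b), these batches contribute at most $8Td/B\le8T\rho\phi$ to $T\vartheta\sum_np_n$.

In all other cases, use $\tau=\lambda_n$. Since $\rho\lambda_n\le\vartheta/2$, Lemma~\ref{lem:batch}(b) allows
\[
p_n=18\Big(\frac{\rho^2}{nx_n^2}+\nu(\lambda_n)w_n\Big),\qquad w_n=\frac1{nx_n^2}+\frac1{nx_n}.
\]
Consider the first term. The early batches are included here only if $\rho\le\sqrt d$, so
\[
T\vartheta\sum_{n\text{ early}}\frac{\rho^2}{nx_n^2}\le\frac{8T\rho^2}B\le8T\rho\phi .
\]
For the late batches, $x_n\ge\vartheta/2$ and $n\ge\phi^{-2}$ give
\[
T\vartheta\sum_{n\text{ late}}\frac{\rho^2}{nx_n^2}\le\frac{8T\rho^2\phi^2}{\vartheta}\le4T\rho\phi .
\]
For the second term, $n(T\phi/n)^2\ge T\phi^2$ and $g(T)\le6$ give
\[
\nu(\lambda_n)\le\rho+\frac{12B^2}T+2de^{-n\kappa^2\phi^2/4}.
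\]
Since $n>B$, we have $w_n\le2n/B^2$, and Lemma~\ref{lem:sums}(b) gives $\vartheta\sum_nw_n\le8/B+\sum_n2/n\le12/B$. Therefore
\begin{align*}
T\vartheta\sum_n\nu(\lambda_n)w_n
&\le\frac{12T\rho}B+144B+\frac{4T\vartheta}{\kappa^2}\sum_ng(n\kappa^2)\\
&\le12T\rho\phi+144B+48T\rho\phi ,
\end{align*}
by \eqref{eq:phi} and Lemma~\ref{lem:sums}(c).

Altogether, $T\vartheta\sum_np_n\lesssim B+T\rho\phi$. Since $n_1\le2B$, Lemma~\ref{lem:account} yields $\EE[\reg_j]\lesssim B\vartheta+B+T\rho\phi$. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

If $s>T$, the claimed bound is the trivial one, so let $s\le T$. As a function of real $n$,
\[
s_n=\min\big\{n^{3/2}/(2T\sqrt L),\ n\sqrt d/(2T)\big\}
\]
is increasing and satisfies $s_{2n}\ge2s_n$. Let $n^*\ge2$ be the real solution of $s_{n^*}=64s$. Then
\[
\beta^*:=\beta_{n^*}=64sT\tau_{n^*}=\min\big\{(128sT)^{2/3}L^{1/3},\ d^{1/4}\sqrt{128sTL}\big\}\ge s .
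\]
It suffices to bound the expected regret by $O(d\beta^*)$.

\paragraph{Good events.}
Say that a screening block fails if $|\tilde X_{ij}-X^*_{ij}|\ge\tau_n$ for some $i$ and some $j\in U$. Say that a summation block with $n>2d$ fails if $|\hat\theta_j(0)-\theta_j|>\sqrt d\,\tau_n$ for some $j\in U$. By Lemma~\ref{lem:batch}(a) and (c), the probability of any failure is at most $4d^2Te^{-L}=1/T$. Failures thus contribute at most $2d$ to the expected regret. Without failures, all commitments made in the last line of the algorithm are correct.

Let $\cG_n$ be the event that batch $n$ is reached, with no failure in earlier batches or in its own screening block. In batch $n$, let $E$ be the restriction of $X^*-\check X$ to the columns in $U$, and let $F=\|E\|_F^2$. On $\cG_n$, the matrix $E$ vanishes off the support of $X^*$ and has entries of size at most $2\tau_n$. Hence
\begin{equation}\label{eq:E}
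F\le4ds\tau_n^2,\qquad \|E\|_1\le\sqrt{dsF}\le2ds\tau_n .
\end{equation}

\paragraph{The test statistic.}
Condition on everything up to the end of the screening block. Committed columns contribute a constant to $Y_{t,i}$, which is orthogonal to every Hadamard column in use. So $Z^{(r)}=\mu+\zeta^{(r)}$, where $\mu_{ib}=\sum_{j\in U:\,b(j)=b}\eta_jE_{ij}$.

Given the labels and signs, $\zeta^{(1)}$ and $\zeta^{(2)}$ are independent and centered. Each has at most $d^2$ coordinates and covariance at most $I/n$. Thus $\hat F$ has conditional mean $\|\mu\|_F^2$ and conditional variance at most $2\|\mu\|_F^2/n+d^2/n^2$. Moreover,
\[
\|\mu\|_F^2=F+2\sum_{j<k}\eta_j\eta_k\ind\{b(j)=b(k)\}\langle E_{\cdot j},E_{\cdot k}\rangle .
\]
The summands are centered and uncorrelated, and two labels coincide with probability at most $2/n$. By Cauchy--Schwarz, $\|\mu\|_F^2$ has variance at most $4F^2/n$. We conclude that
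\begin{equation}\label{eq:F}
\EE[\hat F]=F,\qquad \mathrm{Var}(\hat F)\le\frac{4F^2}n+\frac{2F}n+\frac{d^2}{n^2}.
\end{equation}
We will also use $nf_n=4dLs_n\ge4ds_n$.

\paragraph{Cost of exploration.}
On $\cG_n$, the undetermined columns cost at most $6n\sum_{j\in U}|\theta_j|\le6nd$ during batch $n$. If $n>4d$, each of them survived batch $n/2$, so $|\theta_j|\le2\sqrt d\,\tau_{n/2}$. In all cases the cost is $O(d\beta_n)$.

For $n\ge n^*$, on $\cG_n$ we have $F\le f_n/16$ and $d/n\le f_n/256$. Then \eqref{eq:F} gives $\EE[\hat F^2]\le f_n^2/4$, so $\PP(\cG_{2n})\le\PP(\cG_n)/4$. Since $\sqrt2\,\beta_n\le\beta_{2n}\le2\beta_n$, the expected cost of exploration is $\lesssim d\sum_n\PP(\cG_n)\beta_n\lesssim d\beta^*$.

\paragraph{Cost of the final commitment.}
Suppose that the test stops the algorithm in batch $n$. A column that receives the wrong sign has $|\theta_j|\le|\sum_iE_{ij}|$, so the ensuing regret is at most $2T\|E\|_1$. The quantity $T\sqrt{dsf_n}=d\sqrt{sT\beta_n\tau_n}$ is nondecreasing in $n$, which gives
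\begin{equation}\label{eq:mono}
T\sqrt{dsf_n}\le d\beta^*\qquad\text{for } n\le n^*.
\end{equation}
By \eqref{eq:E} and \eqref{eq:mono}, on $\cG_n$ we have $T\|E\|_1\lesssim d\beta^*$ whenever $n\ge n^*$ or $F\le2f_n$. The algorithm stops at most once, so these cases contribute $O(d\beta^*)$ in total.

In the remaining case, $n<n^*$, $s_n\ge1$ and $F>2f_n$. Then $d/(nF)\le1/8$, and Chebyshev's inequality with \eqref{eq:F} gives
\[
\PP(\hat F\le f_n)\le\frac{4\,\mathrm{Var}(\hat F)}{F^2}\le\frac{16}n+\frac{9d}{nF}.
\]
Using \eqref{eq:E}, \eqref{eq:mono} and $T\tau_n/n\le1/s_n$,
\[
T\|E\|_1\,\PP(\hat F\le f_n)\le\frac{32dsT\tau_n}n+\frac{9d}{nf_n}\,T\sqrt{dsf_n}\le\frac{32ds+3d\beta^*}{s_n}.
\]
Since $\sum_{n:\,s_n\ge1}1/s_n\le2$ and $s\le\beta^*$, this case also contributes $O(d\beta^*)$. \qed

\section{Proofs of supporting lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:rate}}
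Let $u=d/(sT)^{2/3}$ and $y=B^*/(sT)^{2/3}$. Then $y^3=\log(1+u/y)$ and $\psi^3=(sT)^2\log(1+u^{3/4})$. From $y^3\le u/y$ we get $y\le u^{1/4}$, and hence $y^3\ge\log(1+u^{3/4})$.

If $u\le1$, then $y^3\le u^{3/4}\le\log(1+u^{3/4})/\log2$. If $u>1$, then $y>1/2$, so $y^3\le\log(1+2u)\le\frac83\log(1+u^{3/4})$. This proves the first claim.

For the second, $\psi$ is increasing in $s$. At $s=\sqrt d$, we have $\psi^3=dT^2\log(1+\sqrt{d/T})\ge(T\wedge\sqrt{dT})^3\log2$. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}
(a) Let $R'$ be an independent copy of $R$. The $\chi^2$ divergence of the mixture from $\mathcal N(0,I)^{\otimes M}$ satisfies
\[
1+\chi^2=\EE\,e^{M\mu^2|R\cap R'|}\le\Big(1+\frac kp\big(e^{M\mu^2}-1\big)\Big)^k\le e^{1/8}.
\]
The first inequality is the comparison of sampling with and without replacement; see \citet[Lemma~1]{collier2017}. The total variation distance is at most $\frac12\sqrt{\chi^2}\le1/4$.

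(b) Condition on the other columns. Given $\sigma$ and $R$, the vectors $a_{t,j}(Y_t-\sum_{l\ne j}X_{\cdot l}a_{t,l})$ are i.i.d.\ $\mathcal N(\sigma\mu\one_R,I)$. Together with the policy's own randomness, they determine the trajectory. By (a) and symmetry, the laws of the trajectory under $\sigma=1$ and $\sigma=-1$ are within total variation distance $1/2$. So $\PP(a_{t,j}\ne\sigma)\ge1/4$ for every $t$, and each such round costs $2k\mu$. \qed

\subsection{Proof of Lemma~\ref{lem:batch}}
(a) We have $e_i:=\tilde X_{ij}-X^*_{ij}=\frac1n\sum_ta_{t,j}(c_t+\epsilon_{t,i})$, where $c_t=\sum_{k\ne j}X^*_{ik}a_{t,k}\in[-1,1]$. Given the actions on the other columns, the summands are independent. Each has moment generating function at most $\cosh(u)e^{u^2/2}\le e^{u^2}$. So $e_i$ is sub-Gaussian with variance proxy $2/n$.

(b) By orthogonality of the Hadamard columns, $\hat X_{ij}=X^*_{ij}+W_i+\xi_i$, where
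\[
W_i=\sum_{k\in U\setminus\{j\}}\eta_j\eta_kX^*_{ik}\ind\{b(k)=b(j)\},\qquad \xi_i=\frac1n\sum_ta_{t,j}\epsilon_{t,i}.
\]
Both are independent of the screening block, and $\EE|W_i|\le2/n$ by Assumption~\ref{as:b}. Let $S(\tau)=\{i:|\tilde X_{ij}|\ge\tau\}$. By (a), $\EE|S(\tau_0)|\le\nu(\tau_0)$. Write
\[
\hat\theta_j(\tau)-\theta_j=-\sum_{i\notin S(\tau)}X^*_{ij}+\sum_{i\in S(\tau)}\xi_i+\sum_{i\in S(\tau)}W_i .
\]
We bound each sum uniformly over $\tau\ge\tau_0$.

The first has absolute value at most $\rho\tau+D$, where $D=\sum_{i:X^*_{ij}\ne0}|e_i|$. Since $\EE D^2\le2\rho^2/n$, we have $\PP(D\ge x/3)\le18\rho^2/(nx^2)$.

For the second, condition on the screening block, the labels and the signs. The $\xi_i$ are then independent and centered with variance at most $1/n$, and the sets $S(\tau)$ are nested. By Kolmogorov's maximal inequality, the sum reaches $x/3$ in absolute value with probability at most $9\nu(\tau_0)/(nx^2)$.

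The third has absolute value at most $\sum_{i\in S(\tau_0)}|W_i|$. By Markov's inequality, this reaches $x/3$ with probability at most $6\nu(\tau_0)/(nx)$. Adding the three bounds proves (b).

(c) For a protected column, every $W_i$ is zero. Since $S(0)=[d]$, the error is $\sum_i\xi_i$. \qed

\subsection{Proof of Lemma~\ref{lem:account}}
Let $\bar n\le2\max\{n_1,n^\circ\}$ be the first term of $n_1,2n_1,\dots$ that is at least $n^\circ$. The expected number of rounds with $j\in U$ is at most
\[
\sum_{n\le\bar n}2n+\sum_{m\ge1}4^{-m}\cdot2^{m+1}\bar n\le6\bar n .
\]
Each such round costs at most $2|\theta_j|$. Later rounds cost nothing unless the commitment is wrong, which has probability at most $\sum_np_n$. \qed

\subsection{Proof of Lemma~\ref{lem:sums}}
(a) Sum the inequality $ve^{-v}\le2\int_{v/2}^ve^{-w}\,dw$ over $v=2^mz$.

(b) Each term is at most $\min\{n\vartheta/B^2,\ 4/(n\vartheta)\}$. Splitting the sum at $n\vartheta=2B$ gives two geometric series, each at most $4/B$.

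(c) Let $u=d/B$, $\ell=\log(1+u)$ and $y=x/B\ge1$, so that $g(x)=uye^{-\ell y}$. If $u\le1$, then $g(x)\le\ell ye^{-\ell y}/\log2$. If $u>1$, then $g(x)\le ye^{-\ell(y-1)}\le2y\,2^{-y}$. In both cases, (a) bounds the sum by $4/\log2\le6$. \qed

\end{document}
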